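# Exactly safe and efficient inference with machine learning-imputed data

Claude

*Autonomous unpublished manuscript*

*Keywords:* Convex order, machine learning, missing data, prediction-based inference, semiparametric efficiency

## Abstract

Prediction-based (PB) inference combines a few gold-standard outcomes with many machine learning predictions. Gronsbell et al. showed that the Chen–Chen estimator is at least as efficient as the classical labeled-data estimator, however poor the predictions are. Their guarantee, like those of later semiparametrically efficient methods, concerns a limiting variance and can fail in finite samples. We give an exact version. Our method deletes $k$ of the $m$ labels at random, in a way steered by the predictions, and averages the classical estimator over the deletions. At every sample size, for every estimator, distribution and convex loss, the result is no worse than the classical estimator on $m-k$ labels. Its finite-sample variance also matches that of the oracle-weighted linear augmentation up to an explicit remainder, although no weights are estimated. For regular problems it attains the semiparametric efficiency bound when $\sqrt m\ll k\ll m$. This price is sharp: even for a proportion, no method with the same guarantee can have the Chen–Chen influence function unless $k/\sqrt m\to\infty$.

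## 1 Introduction

Many studies can afford to measure an outcome on only a small part of the sample, while a machine learning (ML) model predicts it for everyone. Prediction-powered inference (`PPI`) [2] uses such predictions without introducing bias, but it can be less precise than ignoring them. Weighted versions such as `PPI++` [3] and `PDC` [4] remove this defect asymptotically. Gronsbell et al. [1] adapted the two-phase estimator of Chen and Chen [5] (`CC`) to general Z-estimation. They proved that its asymptotic variance never exceeds the classical one and is the smallest among weighted augmented estimators. Other recent methods [7–9] reach the semiparametric bound [6].

These guarantees hold in the limit, for a fixed distribution and a regular estimator. Mani et al. [10] showed that they need not hold at a given sample size, even for a Gaussian mean. They also do not cover tail risks, weakly identified or constrained parameters, or parameters of high dimension.

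This paper removes those restrictions and determines the cost of doing so.

- First, we show that an estimator which is never worse than the classical estimator on $m-k$ labels, under all convex losses, can gain nothing to first order for a proportion if $k=o(\sqrt m)$. It cannot match `CC` if $k=O(\sqrt m)$.
- Second, we construct the *Hamiltonian deletion* (`HD`) estimator. It has this guarantee exactly, for any classical estimator, and assumes only that labeling is completely at random.
- Third, we prove a finite-sample inequality comparing `HD` with every weighted linear augmentation, and show that the exponent in its remainder has the right order.
- Fourth, we show that `HD` is semiparametrically efficient once $\sqrt m\ll k\ll m$. It is then asymptotically at least as efficient as both `CC` and `PDC`.

Section 2 sets out the problem and Section 3 gives the lower bound. Section 4 introduces `HD` and compares it with existing estimators. Section 5 describes the ideas on which it draws, and Section 6 discusses limitations. Proofs are in the Appendix.

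## 2 Problem set-up

### 2.1 Notation & parameter of interest

Each of $n$ units has an outcome $Y_i$, covariates $X_i$, predictors $Z_i$ and a prediction $\hat Y_i=\hat f(Z_i)$. Let $\mathcal D$ denote these complete data, including the outcomes that are never seen. Outcomes are observed on a set $L$ of size $m$, and $R_i=1(i\in L)$.

We assume that, given $\mathcal D$, the set $L$ is uniform among subsets of size $m$. This is the missing completely at random model of [1], conditional on the number of labels. The labeling fraction is $\rho=m/n\le\rho_0<1$, and $\pi$ denotes the number $3.14\ldots$. For an array $(h_i)$ and a set $S$, write
$$\bar h_S=|S|^{-1}\sum_{i\in S}h_i,\qquad \bar h=n^{-1}\sum_{i=1}^n h_i,\qquad \langle h\rangle_S=\bar h_S-\bar h .$$

The target is $\beta^*\in\mathbb R^q$, and $T(S)\in\mathbb R^q$ is the classical estimator computed from the labels in $S$. Thus $\hat\beta^{\rm lab}=T(L)$. In Z-estimation, $\beta^*$ solves $\mathbb E\,\phi(Y,X;\beta)=0$ and $T(S)$ solves the sample equation, with any convention when the root is absent or not unique. Our finite-sample results allow $T$ to be an arbitrary rule.

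### 2.2 Existing PB inference methods

Let $\hat\gamma^{\rm lab}$ and $\hat\gamma^{\rm all}$ solve the estimating equation with $\hat Y$ in place of $Y$, on $L$ and on all units respectively. The `CC` estimator is
$$\hat\beta^{\rm CC}=\hat\beta^{\rm lab}-\hat V(\hat\gamma^{\rm lab}-\hat\gamma^{\rm all}),$$
where $\hat V$ estimates the variance-minimizing $q\times q$ matrix. Take $h_i=\phi(\hat Y_i,X_i;\hat\gamma^{\rm all})$. To first order, and exactly for a mean, $\hat\beta^{\rm CC}$ has the form
$$T(L)-V\langle h\rangle_L. \tag{1}$$

Let $A=-\{\mathbb E\,\partial\phi(Y,X;\beta^*)/\partial\beta^\top\}^{-1}$ and $\psi=A\phi(Y,X;\beta^*)$. For independent and identically distributed (iid) data, [1] shows under regularity conditions that `PPI`, `PDC` and `CC` have influence functions
$$\psi\,\frac R\rho+\omega(\hat Y,X)\Big(1-\frac R\rho\Big), \tag{2}$$
each with its own mean-zero function $\omega$. On the $\sqrt m$ scale, the corresponding variance is $\rho\operatorname{Var}\psi+(1-\rho)\operatorname{Var}(\psi-\omega)$. The choice $\omega^{\rm opt}=\mathbb E(\psi\mid\hat Y,X)$ gives the semiparametric bound [6].

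### 2.3 Finite-sample safety

Let $S^\circ$ be a uniform subset of size $m-k$, independent of $\mathcal D$. We call an estimator $\hat\beta$ **$k$-safe** if
$$\mathbb E\,\ell(\hat\beta-\beta^*)\le\mathbb E\,\ell\{T(S^\circ)-\beta^*\} \tag{3}$$
for every distribution of the data and every convex $\ell\ge0$ with $\ell(0)=0$. In words, using the predictions never costs more than $k$ labels.

## 3 Finite-sample analysis of safe estimators

One would like to take $k=0$. The simplest Z-estimation problem shows that this leaves no room for improvement.

**Proposition 1** (Safe estimators of a proportion). *Let $(Y_i,\hat Y_i)$ be iid binary pairs, with no other variables observed. Let $\beta^*=\mathbb EY$, $T(S)=\bar Y_S$, $N=\sum_{i\in L}Y_i$ and $0\le k<m$. Suppose that a possibly randomized estimator $\hat\beta$ satisfies (3) whenever $\hat Y$ is a fair coin independent of $Y$. Then on every dataset, with probability one,*
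$$\frac{N-k}{m-k}\le\hat\beta\le\frac N{m-k}.$$

**Corollary 1.1** (The price of safety). *In this setting, let $\hat\beta$ be $k$-safe, let $m\to\infty$ and let $\rho$ converge. If $k=o(\sqrt m)$, then $\hat\beta=\hat\beta^{\rm lab}+o(m^{-1/2})$. If $\hat\beta$ has the influence function of `CC` at some distribution with $\operatorname{Cov}(Y,\hat Y)\ne0$, then $k/\sqrt m\to\infty$.*

## 4 The `HD` estimator

We will draw a set $S\subset L$ of size $m-k$ with two properties:

- Unconditionally, $S$ is exactly uniform, so $T(S)$ has the classical distribution.
- The chance imbalance of the predictions in $S$ is almost independent of $L$, so it disappears when we average over $S$.

**Features.** Choose features using any of the fully observed variables, for example the scores $h_i$ in (1). Center them, drop redundant coordinates and standardize. This gives $b_i\in\mathbb R^d$ with
$$\bar b=0,\qquad n^{-1}\sum_i b_ib_i^\top=I_d,\qquad \max_i|b_i|^2\le D.$$
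The smallest such $D$ is $n$ times the largest leverage. It is at least $d$, and it is of order $d$ when the leverages are comparable.

**Deletion scores.** Let $1\le k\le m/2$, and put
$$\theta=\frac{\pi}{2k},\qquad \eta=\theta\sqrt{m(1-\rho)}.$$
If $\eta^2D>1/120$, or if there are no features, delete $k$ labels uniformly at random.

Otherwise, fix a smooth $g:\mathbb R\to[0,1]$ that equals 1 on $[-1/8,1/8]$, vanishes outside $[-1/4,1/4]$ and has $|g'|\le10$. For $u\in\mathbb R^d$, define
$$\tau_i(u)=\eta b_i\,g(\eta b_i^\top u),\qquad f_i(u)=F_i(\eta b_i^\top u),\qquad F_i(x)=xg(x)-\eta^2|b_i|^2g'(x).$$
Then $|f_i|\le1/4+10/120=1/3$.

**Algorithm.** Set $S_0=L$ and draw $u_0\sim N(0,I_d)$ independently. For $j=1,\dots,k$:

1. Obtain $S_j$ by deleting one unit from $S_{j-1}$. Unit $i$ is chosen with probability
$$\frac{1+f_i(u_{j-1})-\bar f_{S_{j-1}}(u_{j-1})}{|S_{j-1}|}.$$
2. Put $t=m-j$ and $a_j=tn/\{(t+1)(n-t)\}$. Starting from $u(0)=u_{j-1}$, solve
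$$\frac{du}{d\lambda}=\frac{a_j\langle\tau(u)\rangle_{S_j}}{1-(1-\lambda)a_j\langle f(u)\rangle_{S_j}},\qquad 0\le\lambda\le1, \tag{4}$$
and set $u_j=u(1)$.

The algorithm uses no outcomes. With $S=S_k$, define
$$\hat\beta^{\rm HD}=\mathbb E\{T(S)\mid\text{observed data}\}.$$

The vector $u$ acts as a momentum. Step 1 moves the imbalance $\langle b\rangle_S$ in the direction $-u$, and Step 2 moves $u$ in the direction of the imbalance. The pair therefore rotates. After a quarter turn, the initial imbalance has been replaced by the independent noise $u_0$. The precise form of (4) makes the next result exact.

**Proposition 2** (Distribution of the retained sample). *Given $\mathcal D$, for each $j$ the set $S_j$ is uniform among subsets of size $m-j$, and $u_j$ is standard normal and independent of $S_j$.*

Our main result follows. Throughout, $c>0$ is an absolute constant and $C$ depends only on $\rho_0$ and $g$.

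**Proposition 3** (Finite-sample safety and efficiency of $\hat\beta^{\rm HD}$). *The following hold for every $\mathcal D$, every estimator $T$ and every choice of features.*

*(i) For every convex function $\ell$,*
$$\mathbb E\{\ell(\hat\beta^{\rm HD})\mid\mathcal D\}\le\mathbb E[\ell\{T(S^\circ)\}\mid\mathcal D].$$
*In particular, $\hat\beta^{\rm HD}$ is $k$-safe and has the same conditional mean as $T(S^\circ)$.*

*(ii) For every $q\times d$ matrix $V$, which may depend on $\mathcal D$,*
$$\operatorname{Var}(\hat\beta^{\rm HD}\mid\mathcal D)\preceq\operatorname{Var}\{T(S^\circ)-V\langle b\rangle_{S^\circ}\mid\mathcal D\}+\varepsilon\operatorname{Var}\{T(S^\circ)\mid\mathcal D\},$$
*where*
$$\varepsilon=C\Big\{\exp\Big(-\frac{ck^2}{Dm}\Big)+\frac km\Big\}.$$

Part (i) is an exact counterpart of the comparison between `CC` and the classical estimator in [1]. Part (ii) is a counterpart of the optimality of `CC` among weighted augmented estimators. Here the competing weight may even be chosen with knowledge of all $n$ outcomes.

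The three estimators in (ii) share a conditional mean, so the inequality also holds for mean squared errors. Neither part requires moments, smoothness, identification, independence between units or a bound on $q$. Taking $k$ to be a large multiple of $\sqrt{Dm\log m}$, when this is at most $m/2$, gives $\varepsilon=O(\sqrt{D\log m/m})$.

**Example 1** (Means and linear regression). For $T(S)=\bar Y_S$, the estimator is a weighted average of the labels with weights in $[0,1/(m-k)]$. It is exactly unbiased, and
$$\operatorname{Var}(\hat\beta^{\rm HD}\mid\mathcal D)\le\min(1,\,1-R^2+\varepsilon)\operatorname{Var}(\bar Y_{S^\circ}\mid\mathcal D),$$
where $R^2$ comes from regressing $Y$ on the features over all $n$ units.

Next let $T$ be least squares in the model $Y=X^\top\beta^*+e$, with $X\sim N(0,\Sigma)$ and independent mean-zero errors of variance $\sigma^2$. For every $q\le m-k-2$ and every prediction rule, part (i) shows that $\hat\beta^{\rm HD}$ is unbiased with variance at most $\sigma^2\Sigma^{-1}/(m-k-q-1)$.

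**Remark 1.** The conditional expectation may be replaced by an average over $J$ independent runs of the algorithm. Each run has the classical distribution, so (i) remains exact by Jensen's inequality. By the law of total variance, (ii) holds with $\varepsilon+1/J$.

No safe method can improve on the role of $k^2/(Dm)$ in Proposition 3.

**Corollary 3.1** (Sharpness of the exponent). *In the setting of Proposition 1, consider complete datasets with $\hat Y_i=Y_i$ and $0<\bar Y\le1/2$, and use $\hat Y$ as the feature. Then $D=(1-\bar Y)/\bar Y$, and the oracle augmentation equals $\bar Y$. Suppose that $D=o(m)$ and $k/\sqrt{(1-\rho)Dm}\to\xi<\infty$. Every $k$-safe estimator satisfies*
$$\liminf\frac{\mathbb E\{(\hat\beta-\bar Y)^2\mid\mathcal D\}}{\operatorname{Var}\{T(S^\circ)\mid\mathcal D\}}\ge\mathbb E(G-\xi)_+^2,\qquad G\sim N(0,1).$$

The logarithm of the right side behaves as $-\xi^2/2$ for large $\xi$. For `HD`, the ratio on the left is at most $\varepsilon$.

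### 4.1 Relationship to the `CC` and `PDC` estimators

Now let the data be iid from a fixed distribution, with $q$ fixed. Suppose that
$$m\to\infty,\qquad\rho\to\rho_\infty\in[0,1),\qquad k/\sqrt m\to\infty,\qquad k/m\to0.$$

Fix nested partitions $\mathcal A_1,\mathcal A_2,\dots$ of the range of $(\hat Y,X)$ that generate its Borel sets, where $\mathcal A_K$ has at most $K$ cells. Take $K=\lfloor(k^2/m)^{1/4}\rfloor$, and merge every cell holding fewer than $n/K^2$ units into the largest cell. Use the indicators of the resulting cells as features. A unit in a cell of relative frequency $p$ has $|b_i|^2=1/p-1$, so we may take $D=K^2$.

**Proposition 4** (Asymptotic linearity of $\hat\beta^{\rm HD}$). *Suppose that $T(S^\circ)=\beta^*+\bar\psi_{S^\circ}+o_p(m^{-1/2})$, where $\mathbb E\psi=0$ and $\mathbb E|\psi|^2<\infty$. Suppose also that $\sqrt m\{T(S^\circ)-\beta^*\}$ is uniformly integrable, as it is when the classical mean squared error is $O(1/m)$. Then*
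$$\hat\beta^{\rm HD}-\beta^*=\frac1n\sum_{i=1}^n\Big\{\psi_i\frac{R_i}\rho+\omega_i^{\rm opt}\Big(1-\frac{R_i}\rho\Big)\Big\}+o_p(m^{-1/2}). \tag{5}$$
*If the remainder in the expansion of $T(S^\circ)$ has mean square $o(1/m)$, then also*
$$m\operatorname{Var}\{T(S)\mid\text{observed data}\}\to_p(1-\rho_\infty)\operatorname{Var}\omega^{\rm opt}. \tag{6}$$

The limiting variance in (5) is $\operatorname{Var}\psi-(1-\rho_\infty)\operatorname{Var}\omega^{\rm opt}$. By (6), it can be estimated by subtracting the variance between runs from a consistent classical variance estimate.

**Corollary 4.1** (Efficiency of $\hat\beta^{\rm HD}$ vs. $\hat\beta^{\rm CC}$ and $\hat\beta^{\rm PDC}$). *For any estimator with influence function (2), the limiting variance on the $\sqrt m$ scale exceeds that of $\hat\beta^{\rm HD}$ by*
$$(1-\rho_\infty)\operatorname{Var}(\omega^{\rm opt}-\omega)\succeq0.$$

For a binary prediction of a proportion, `CC` is itself efficient. Corollary 1.1 and Proposition 4 therefore identify the threshold: among sequences $k=o(m)$, a general method can be both $k$-safe and efficient if and only if $k/\sqrt m\to\infty$.

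**Remark 2.** For Z-estimators, a small modification removes the need for uniform integrability. Suppose, as in the regular setting of [1], that the classical estimator is asymptotically linear, that $\hat A\to_pA$, and that $\phi$ is Lipschitz in $\beta$ near $\beta^*$ with an integrable Lipschitz constant. Put
$$T^{\rm lin}(S)=\hat\beta^{\rm lab}+\hat A\{\bar\phi_S(\hat\beta^{\rm lab})-\bar\phi_L(\hat\beta^{\rm lab})\},\qquad B=\{|T(S)-T^{\rm lin}(S)|\le m^{-1/2}\}.$$
Run the algorithm once. Report $\mathbb E\{T(S)\mid\text{observed data},B\}$ if $B$ occurs, and $T(S)$ otherwise. This estimator satisfies Proposition 3(i) and (5).

**Remark 3.** The gain extends to non-normal limits. Suppose that $\sqrt m\{T(S^\circ)-\beta^*\}-\Psi(\sqrt m\,\bar\psi_{S^\circ})\to0$ in $L_1$ for a Lipschitz map $\Psi$, such as projection onto a convex cone or soft thresholding. Let $G_1$ and $G_2$ be independent centered normal vectors, where $G_1$ has the efficient variance and $G_2$ has variance $(1-\rho_\infty)\operatorname{Var}\omega^{\rm opt}$. The classical limit is $\Psi(G_1+G_2)$, while the limit for `HD` is $\mathbb E\{\Psi(G_1+G_2)\mid G_1\}$.

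## 5 Related literature

### 5.1 Efficient and general-purpose PB inference

The efficiency bound is due to Robins et al. [6], and attaining it is not new [7–9]. What Proposition 4 adds is that it can be attained together with (3). Several methods [11–13] apply to broad classes of estimators, with guarantees that rest on asymptotic normality. Finite-sample analyses include those of Zhang et al. [14] and Mani et al. [10], which concern the squared error of a mean under moment conditions. The negative result in [10] is about `PPI++` under squared error. Proposition 1 concerns all estimators under the stronger requirement (3).

### 5.2 Inverse sampling

Our averaging step comes from inverse sampling [15, 16], where a complex survey sample is repeatedly subsampled to produce simple random samples. Within-cluster resampling [17] works similarly. Both estimate variances by subtraction, as in (6). There, subsampling undoes a complex design. Here the labeled set is already a simple random sample, and we use the freedom in coupling two nested simple random samples to gain precision.

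Balanced sampling [18] and online thinning [19] also select units by their covariates. They change the distribution of the sample, which Proposition 2 avoids.

### 5.3 Hamiltonian Monte Carlo

The auxiliary momentum is borrowed from Hamiltonian Monte Carlo [20, 21], where it is well known that a quarter period of Gaussian dynamics gives an independent draw. Equation (4) applies Moser's method [22] for transporting one density to another. In our construction, the position moves only through the deletion of labeled units.

## 6 Discussion

The promise that predictions do no harm can be made exact for all estimators and all convex losses, with no first-order loss of efficiency. It costs slightly more than $\sqrt m$ labels, and this cost cannot be avoided. The construction also dispenses with the estimated weight matrix, whose instability is raised in [1].

The results are theoretical, and we report no numerical study. The constants have not been optimized, and with the stated values the steering takes effect only for fairly large labeled samples. Exactness assumes that (4) is solved exactly. If only squared error matters and moment conditions are acceptable, the price may be much lower than $\sqrt m$ labels. Extending Proposition 2 to unequal labeling probabilities is left open.

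# Appendix: Theoretical results

## A.1 Basic facts

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm.

**F.1.** Let $S$ be uniform of size $t$. Let the scalar array $(h_i)$ have variance $v$ and fourth central moment $\mu_4$ over the $n$ units. Then
$$\mathbb E\langle h\rangle_S=0,\qquad\mathbb E\langle h\rangle_S^2=\frac{v(n-t)}{t(n-1)}\le\frac vt,\qquad\mathbb E\langle h\rangle_S^4\le\frac{3v^2}{t^2}+\frac{\mu_4}{t^3}.$$
The last bound holds because a continuous convex function of the sample sum has no larger expectation without replacement than with replacement [23, Theorem 4].

**F.2** (Gaussian Poincaré inequality). If $u\sim N(0,I_d)$ and $H$ is smooth and Lipschitz, then $\operatorname{Var}H(u)\le\mathbb E|\nabla H(u)|^2$.

**F.3** (Bessel's inequality). For scalars $z_i$, we have $|n^{-1}\sum_iz_ib_i|^2\le n^{-1}\sum_iz_i^2$.

## A.2 Results for safe estimators

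**Proof of Proposition 1.** Put $s=m-k$ and fix an observed dataset $o$ with $N=j$. Let $Y\sim\text{Bernoulli}(p)$ with $0<p<1/2$, and let $\hat Y$ be an independent fair coin. The probability of $o$ is at least $c_op^j$, where $c_o>0$ does not depend on $p$.

Apply (3) with the loss defined by $\ell(x-p)=\{x-\max(p,j/s)\}_+$. Since $T\le1$, the right side is at most $\mathbb P\{T(S^\circ)>j/s\}\le2^sp^{j+1}$. Therefore
$$\mathbb E\{\hat\beta(o)-\max(p,j/s)\}_+\le2^sp/c_o,$$
where the expectation is over any internal randomization. Letting $p\downarrow0$ gives $\hat\beta(o)\le j/s$ almost surely. The same argument for $1-Y$ gives $1-\hat\beta(o)\le(m-j)/s$, which is the lower bound. ∎

**Proof of Corollary 1.1.** The classical estimator $N/m$ lies in the same interval, so $|\hat\beta-\hat\beta^{\rm lab}|\le k/(m-k)$. This proves the first claim.

Under the hypothesis of the second claim, $\sqrt m(\hat\beta-\hat\beta^{\rm lab})$ converges to a normal law with variance $(1-\lim\rho)\operatorname{Cov}(Y,\hat Y)^2/\operatorname{Var}\hat Y>0$. This law has unbounded support. Hence $k/\sqrt m$ cannot be bounded along any subsequence. ∎

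**Proof of Corollary 3.1.** Write $p=\bar Y$ and $v^2=p(1-p)(1-\rho)/m$. The hypotheses give $k/m\to0$ and $mp\to\infty$. Hence $\operatorname{Var}\{T(S^\circ)\mid\mathcal D\}\sim v^2$, and $(p-N/m)/v\to_dG$ by the central limit theorem for the hypergeometric distribution. By Proposition 1,
$$\frac{p-\hat\beta}{v}\ge\frac m{m-k}\Big\{\frac{p-N/m}{v}-\frac k{\sqrt{(1-\rho)Dm}}\Big\}\to_dG-\xi.$$
Take positive parts, square, and apply Fatou's lemma. ∎

## A.3 Finite-sample results for `HD`

All probabilities in this subsection are conditional on $\mathcal D$. Under uniform deletion $S$ is plainly uniform, so Proposition 2 concerns the steered algorithm.

**Proof of Proposition 2.** The claim holds for $j=0$. Assume it for $j-1$, and fix a set $E$ of size $t=m-j$. For $i\notin E$,
$$f_i-\bar f_{E\cup\{i\}}=\frac t{t+1}(f_i-\bar f_E).$$
Also $(t+1)\binom n{t+1}=(n-t)\binom nt$. Summing over the deleted unit gives
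$$\mathbb P(S_j=E\mid u_{j-1}=u)=\binom nt^{-1}\Big\{1-\frac t{t+1}(\bar f_E-\bar f_{E^c})\Big\}=\binom nt^{-1}\{1-a_j\langle f(u)\rangle_E\}.$$
The middle expression shows that $|a_j\langle f\rangle_E|\le2/3$.

Let $\nu$ be the standard normal density on $\mathbb R^d$. Direct differentiation gives
$$\operatorname{div}(\nu\tau_i)=-\nu f_i. \tag{7}$$
Hence $\int\nu f_i=0$, and $S_j$ is uniform. Define
$$r_\lambda(E,u)=1-(1-\lambda)a_j\langle f(u)\rangle_E\in[1/3,5/3],\qquad p_\lambda=\nu r_\lambda.$$
Given $S_j=E$, the vector $u_{j-1}$ has density $p_0$.

The vector field $v_\lambda$ in (4) is smooth and bounded, with bounded derivatives. It therefore generates diffeomorphisms $\Phi_\lambda$. By (7),
$$\partial_\lambda p_\lambda+\operatorname{div}(p_\lambda v_\lambda)=a_j\nu\langle f\rangle_E+a_j\operatorname{div}(\nu\langle\tau\rangle_E)=0.$$
By Liouville's formula, $p_\lambda\{\Phi_\lambda(u)\}\det\nabla\Phi_\lambda(u)$ is then constant in $\lambda$. So $u(\lambda)$ has conditional density $p_\lambda$. Since $p_1=\nu$ for every $E$, the induction is complete. ∎

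The next lemma makes the quarter turn precise. Put
$$\alpha=\sqrt{\frac{1-\rho}m},\qquad\delta=\exp\Big(-\frac{k^2}{64\pi^2Dm}\Big),\qquad\kappa=\delta+\frac km.$$

**Lemma A.1** (Rotation of the imbalance). *Suppose $\eta^2D\le1/120$. For every unit vector $w$,*
$$w^\top\langle b\rangle_S/\alpha=-w^\top u_0+M+Q,$$
*where $\mathbb E(M\mid L,u_0)=0$, $\|M\|_2\le C\sqrt{k/m}$ and $\|Q\|_2\le C\kappa$.*

*Proof.* Write $O(x)$ for a random variable with $L_2$ norm at most $Cx$. Set
$$h_i=w^\top b_i,\qquad x_j=\langle h\rangle_{S_j}/\alpha,\qquad y_j=w^\top u_j.$$
By Proposition 2 and F.1, $x_j$ and $y_j$ are $O(1)$. The definitions give
$$\frac\eta{m\alpha}=\frac{\eta\alpha}{1-\rho}=\theta.$$
The hypothesis gives $m\le Dm\le Ck^2$. Consequently
$$D\le Cm,\qquad\theta+m^{-1/2}+(\eta\sqrt m)^{-1}\le Ck/m. \tag{8}$$
For a standard normal $u$,
$$\mathbb P(|\eta b_i^\top u|>1/8)\le2\exp\{-1/(128\eta^2D)\}\le2\delta^2. \tag{9}$$

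*Step 1: the deletion.* Let $I$ be the unit deleted at step $j$. Write $E=S_{j-1}$, $u=u_{j-1}$ and $t=m-j\ge m/2$. Then
$$x_j-x_{j-1}=-\frac{h_I-\bar h_E}{t\alpha}.$$
Given the past, the mean of $h_I-\bar h_E$ is
$$\overline{hf}_E-\bar h_E\bar f_E=\eta y_{j-1}+H(u)+\langle hf\rangle_E-\bar h_E\bar f_E,$$
where $H(u)=n^{-1}\sum_ih_i\{f_i(u)-\eta b_i^\top u\}$.

The set $E$ is uniform and independent of $u$, and $|f_i|\le1/3$. By F.1, the last two terms are $O(m^{-1/2})$. By (8), this is $O(\eta k/m)$.

The variable $H(u)$ has mean zero, and
$$\nabla H(u)=\eta\,n^{-1}\sum_ih_i\{F_i'(\eta b_i^\top u)-1\}b_i.$$
The function $F_i'-1$ is bounded by $C$ and vanishes on $[-1/8,1/8]$. Hence F.2, F.3 and (9) give $H(u)=O(\eta\delta)$.

Each deletion probability is at most $2/|E|$, so $\mathbb Eh_I^2\le2$. Since $\eta/(t\alpha)=\theta m/t$, we obtain
$$x_j=x_{j-1}-\theta y_{j-1}+\mu_j+O(\theta\kappa), \tag{10}$$
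where the $\mu_j$ are martingale differences with $\|\mu_j\|_2\le Cm^{-1/2}$.

*Step 2: the flow.* Now take $E=S_j$. From (4),
$$w^\top v_\lambda(u)-a_j\eta\langle h\rangle_E=\frac{a_j\langle w^\top\tau-\eta h\rangle_E+(1-\lambda)a_j^2\eta\langle f\rangle_E\langle h\rangle_E}{r_\lambda(E,u)}. \tag{11}$$
By the proof of Proposition 2, the pair $(S_j,u(\lambda))$ has density $r_\lambda\ge1/3$ with respect to the product of the uniform and normal laws. The mean square of (11) along the flow is therefore at most three times the mean square of its numerator under the product law.

Under the product law, F.1 and (9) give
$$\langle w^\top\tau-\eta h\rangle_E=O(\eta\delta/\sqrt m).$$
Since $f$ is bounded and $n^{-1}\sum_ih_i^4\le D\le Cm$, F.1 also gives
$$\|\langle f\rangle_E\langle h\rangle_E\|_2\le\|\langle f\rangle_E\|_4\,\|\langle h\rangle_E\|_4\le C/m.$$
Finally, $|(1-\rho)a_j-1|\le Ck/m$ and $\eta/\sqrt m\le\theta$. Integrating (11) over $\lambda$ and using (8) gives
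$$y_j=y_{j-1}+\theta x_j+O(\theta\kappa).$$
By (8) and (10), $x_j-x_{j-1}=O(\kappa)$. Thus
$$y_j=y_{j-1}+\theta x_{j-1}+O(\theta\kappa). \tag{12}$$

*Step 3: iteration.* Put $z_j=x_j+\mathrm iy_j$. Equations (10) and (12), together with $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2\le C\theta\kappa$, give
$$z_j=e^{\mathrm i\theta}z_{j-1}+\mu_j+O(\theta\kappa).$$
Since $k\theta=\pi/2$,
$$z_k=\mathrm iz_0+\sum_{j=1}^ke^{\mathrm i(k-j)\theta}\mu_j+O(\kappa).$$
Take real parts and set $M=\sum_j\cos\{(k-j)\theta\}\mu_j$. Martingale differences are orthogonal, so $\|M\|_2^2\le Ck/m$. ∎

**Proof of Proposition 3.** The algorithm uses only observed quantities, so $\hat\beta^{\rm HD}=\mathbb E\{T(S)\mid\mathcal D,L\}$. By Proposition 2, $S$ and $S^\circ$ have the same law given $\mathcal D$. Jensen's inequality proves (i).

For (ii), first suppose that $\eta^2D>1/120$. Then $k^2/(Dm)$ is bounded by an absolute constant, so $\varepsilon\ge1$ for suitable $C$, and the claim follows from (i). It also follows from (i) if there are no features.

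Otherwise, write $\mathcal K$ for conditional expectation given $L$. Since $u_0$ is independent of $L$, Lemma A.1 gives
$$\|\mathcal K(w^\top\langle b\rangle_S)\|_2\le C\kappa\alpha|w|.$$
By F.1, $\|w^\top\langle b\rangle_S\|_2\ge\alpha|w|$. So $\mathcal K$ has norm at most $\varepsilon_0=\min(1,C\kappa)$ on the span of the coordinates of $\langle b\rangle_S$.

Fix $a\in\mathbb R^q$. Decompose $a^\top\{T(S)-\mathbb ET(S)\}=x+r$, where $x$ lies in this span and $r$ is orthogonal to it. Then
$$\operatorname{Var}(a^\top\hat\beta^{\rm HD})\le(\|r\|_2+\varepsilon_0\|x\|_2)^2\le\|r\|_2^2+2\varepsilon_0(\|x\|_2^2+\|r\|_2^2).$$
The last bracket equals $\operatorname{Var}\{a^\top T(S)\}$. Moreover, $\|r\|_2^2\le\operatorname{Var}[a^\top\{T(S)-V\langle b\rangle_S\}]$ for every $V$, since $x$ is an orthogonal projection. This proves (ii). ∎

## A.4 Asymptotic results for `HD`

**Proof of Proposition 4.** Write $\omega=\omega^{\rm opt}$ and $e=\psi-\omega$, and let $\mathbb E_*$ denote expectation given $(\mathcal D,L)$. Regress $\omega$ on the features over all $n$ units:
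$$\omega_i=\bar\omega+Wb_i+r_i.$$
Then
$$\bar\psi_S=(\bar e_L+\bar\omega)+(\bar e_S-\bar e_L)+\langle r\rangle_S+W\langle b\rangle_S. \tag{13}$$
The first term is the leading term of (5). We treat the other three in turn.

*The second term.* Given all $(\hat Y_i,X_i)$ and the sets $L$ and $S$, the $e_i$ are independent with mean zero. Given all $(\hat Y_i,X_i)$, each unit lies in $S$ with probability $(m-k)/n$ and in $L\setminus S$ with probability $k/n$. Hence
$$\mathbb E|\bar e_S-\bar e_L|^2=\frac k{m(m-k)}\mathbb E|e|^2=o(1/m).$$

*The third term.* We claim that $n^{-1}\sum_i|r_i|^2\to_p0$. Approximate $\omega$ in $L_2$ by a bounded function $\omega'$ of $(\hat Y,X)$. By martingale convergence, $\mathbb E(\omega'\mid\mathcal A_K)\to\omega'$ in $L_2$.

Merging cells moves at most a fraction $1/K$ of the units. Giving these units the value of the largest cell changes the bounded function $\mathbb E(\omega'\mid\mathcal A_K)$ by $O(1/K)$ in empirical mean square. The resulting array is an affine function of the features. The claim follows from Markov's inequality, because $\|\omega-\omega'\|_2$ can be made arbitrarily small.

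Consequently $WW^\top\to_p\operatorname{Var}\omega$. By F.1, also $m\,\mathbb E(|\langle r\rangle_S|^2\mid\mathcal D)\to_p0$.

*The fourth term.* Since $Dm/k^2\to0$ and $k/m\to0$, Lemma A.1 eventually applies to each row of $W$, with $\kappa\to0$.

Combining these facts in (13) and using the conditional Markov inequality gives
$$\sqrt m\,\bar\psi_S=\sqrt m(\bar e_L+\bar\omega)-\sqrt{1-\rho}\,Wu_0+\Xi,\qquad\mathbb E_*|\Xi|^2\to_p0. \tag{14}$$

Let $\Delta=\sqrt m\{T(S)-\beta^*-\bar\psi_S\}$. By Proposition 2, $\Delta$ has the same law as the corresponding remainder for $S^\circ$. It therefore tends to zero in probability and is uniformly integrable, so $\mathbb E_*|\Delta|\to_p0$.

Given $(\mathcal D,L)$, the vector $u_0$ is standard normal. Taking conditional means in (14) proves (5). If $\mathbb E|\Delta|^2\to0$, taking conditional variances proves (6). ∎

**Proof of Corollary 4.1.** The variable $\psi-\omega^{\rm opt}$ is orthogonal to every square-integrable function of $(\hat Y,X)$. Hence
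$$\operatorname{Var}(\psi-\omega)=\operatorname{Var}(\psi-\omega^{\rm opt})+\operatorname{Var}(\omega^{\rm opt}-\omega).$$
Substitute this into the variance formula following (2). ∎

**Proof of Remark 2.** The modified estimator is the conditional expectation of $T(S)$ given $\mathcal D$, $L$, the indicator of $B$, and the value of $S$ on $B^c$. Jensen's inequality therefore gives Proposition 3(i).

Put $\chi_i=\phi(Y_i,X_i;\hat\beta^{\rm lab})-\phi(Y_i,X_i;\beta^*)$. Then
$$T^{\rm lin}(S)-\beta^*-\bar\psi_S=(\hat\beta^{\rm lab}-\beta^*-\bar\psi_L)+(\hat A-A)\{\bar\phi_S(\beta^*)-\bar\phi_L(\beta^*)\}+\hat A(\bar\chi_S-\bar\chi_L).$$
The first two terms have $\mathbb E_*|\cdot|=o_p(m^{-1/2})$.

Let $\Lambda_i$ denote the Lipschitz constants. With probability tending to one,
$$|\bar\chi_S-\bar\chi_L|\le|\hat\beta^{\rm lab}-\beta^*|\Big\{\frac k{m(m-k)}\sum_{i\in S}\Lambda_i+\frac1m\sum_{i\in L\setminus S}\Lambda_i\Big\}.$$
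The expression in braces has mean $2(k/m)\mathbb E\Lambda\to0$. So the third term also has $\mathbb E_*|\cdot|=o_p(m^{-1/2})$.

It follows that $\sqrt m\{T(S)-T^{\rm lin}(S)\}\to_p0$ and $\mathbb P(B)\to1$. This scaled difference is bounded by one on $B$, so bounded convergence gives $\mathbb E_*(|\Delta|1_B)\to_p0$. By Cauchy–Schwarz, $\mathbb E(\sqrt m|\bar\psi_S|1_{B^c})\to0$. Therefore
$$\mathbb E_*\{T(S)\mid B\}=\beta^*+\mathbb E_*\bar\psi_S+o_p(m^{-1/2}).$$
The proof of (14) did not use uniform integrability, so (5) follows. ∎

**Proof of Remark 3.** Let $\bar\Psi(z)=\mathbb E\Psi(z+G_2)$. By (14), the Lipschitz property of $\Psi$ and $WW^\top\to_p\operatorname{Var}\omega$,
$$\sqrt m(\hat\beta^{\rm HD}-\beta^*)=\bar\Psi\{\sqrt m(\bar e_L+\bar\omega)\}+o_p(1).$$
The argument of $\bar\Psi$ converges in distribution to $G_1$, and $\bar\Psi$ is continuous. The classical limit follows from $\operatorname{Var}(G_1+G_2)=\operatorname{Var}\psi$. ∎
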